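# The Size of Reformulations that Imply the Junction Inequalities for Multi Product Lot-Sizing with Changeover Costs

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Size of extended formulations |
| 2. Inventory/Production | Junction inequalities for changeover scheduling |

**Abstract**

One linear program of polynomial size implies all single item inequalities for the capacitated lot-sizing problem with changeover costs. We show that this fails for the multi item junction inequalities of Magnanti and Sastry. Consider $P$ products and $3P$ periods, with one unit of each product due in the last period. Every linear relaxation that implies the junction inequalities has $2^{\Omega(\sqrt P)}$ inequalities, whatever additional variables it uses. This remains true if their right-hand side is lowered from 1 to any fixed $\varepsilon>0$. For fixed $0<\varepsilon<1$ the exponent is correct up to a logarithmic factor: on every instance with $T$ periods, $T^{O(\sqrt P)}$ inequalities suffice. The lower bound also rules out exact separation by a shortest path computation on a network of polynomial size with affine arc lengths.

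---

Magnanti and Sastry (1992) introduced the junction inequalities for scheduling several products on one machine. In such an inequality, a product can avoid contributing to the left-hand side by occupying two designated periods, its junction. Other products are then shut out of these periods, and a short induction shows that some product must contribute. They gave a shortest path heuristic for separation, which takes the subset of products and their order as given.

This paper asks whether separation can be avoided. Is there a compact reformulation that implies the junction inequalities for all subsets and orders at once? We prove that there is none. On one simple instance with $P$ products, recovering even a fixed fraction $0<\varepsilon<1$ of each inequality requires $2^{\Omega(\sqrt P)}$ constraints, and $2^{O(\sqrt P\log P)}$ are enough. The lower bound also holds for $\varepsilon=1$, but our upper bound does not cover that case.

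Magnanti and Vachani (1990) and Magnanti and Sastry (2002) study facets and cutting plane methods for this model, and the latter also give a reformulation. All single item inequalities follow from a network flow formulation of the single item dynamic program, in the manner of Eppen and Martin (1987). Exponential lower bounds are known for formulations of the convex hulls of many problems (Fiorini et al. (2015), and for scheduling Tiwary, Verdugo and Wiese (2019)). Such a bound would not answer our question, since implying one class of inequalities can be much easier than describing the hull.

The closest results concern inequalities whose slack counts witnesses and subtracts one. Rothvoss (2017) treats the odd set inequalities for matchings, and Göös, Jain and Watson (2018) treat another class whose validity rests on parity. Following Hrubeš (2020), Fleming, Göös, Grosser and Robere (2022) show that subtracting one can be much harder than subtracting a very small positive number, even when validity has a short resolution proof. Their examples are constructed for the purpose, using lifting theorems. Here the inequalities are given in advance, and we argue directly. We borrow the use of a small random block from Rothvoss. The main new step, Lemma 6, shows that a small formulation cannot keep track of a long chain of products displacing one another.

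Section 1 defines the problem and Section 2 proves the upper bound. Sections 3 and 4 prove the lower bound, and Section 5 applies it to separation.

## 1. Problem Formulation

There are $P$ products and $T\ge2$ periods. Product $r$ has demand $d_{ri}\in\{0,1\}$ in period $i$. Its $q$th demand occurs in period $t_{r,q}$, and $t_{r,0}=0$. The production, setup and changeover variables are $w_{ri}$, $y_{ri}$ and $z_{ri}$, with $y_{r0}=0$. A *schedule* is a 0–1 vector $(w,y,z)$ that satisfies, for all $r$ and $i$,

$$\sum_{j\le i}w_{rj}\ge\sum_{j\le i}d_{rj}\quad\text{(with equality for } i=T),\tag{1}$$

$$w_{ri}\le y_{ri},\qquad z_{ri}\ge y_{ri}-y_{r,i-1},\qquad \sum_r y_{ri}\le1,\qquad\sum_r z_{ri}\le 1.\tag{2}$$

We assume that a schedule exists and that every product has a demand. Hence $P$ and the total demand are at most $T$.

Choose any $p$ products and number them $1,\dots,p$ in any order. For each product $r$ choose a demand $q_r$. For $r\ge2$ also choose a *junction* $J_r=\{i_r,i_r+1\}$. Product $r$ *skips* the junctions of the higher numbered products. Partition

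$$\{t_{r,q_r-1}+1,\dots,t_{r,q_r}\}\setminus(J_{r+1}\cup\dots\cup J_p)$$

into sets $W_r$, $Y_r$ and $Z_r$ such that

(i) $i_r\in W_r$ and $i_r+1\in Z_r$ if $r\geq 2$,

(ii) every other period $i\in Z_r$ has $i-1\in Y_r\cup Z_r$.

Let

$$L_r=\sum_{i\le t_{r,q_r-1}}w_{ri}-(q_r-1)+\sum_{i\in W_r}w_{ri}+\sum_{i\in Y_r}y_{ri}+\sum_{i\in Z_r}z_{ri}.$$

The *junction inequality* is

$$L=L_1+\dots+L_p\ge1.\tag{VI}$$

This is class (VI) of Magnanti and Sastry (1992), with the constants $q_r-1$ moved to the left. We call the inequality *simple* if all $q_r=1$, all $Y_r$ are empty, $Z_1$ is empty, and $Z_r=\{i_r+1\}$ for $r\ge2$.

**Example 1.** Suppose two products each have one demand, in period $T$. With $J_2=\{1,2\}$ we obtain the simple inequality

$$w_{21}+z_{22}+\sum_{i\ge3}w_{2i}+\sum_{i\ge3}w_{1i}\ge1 .$$

Product 2 contributes nothing only if it holds the machine in periods 1 and 2. Product 1 must then be made later.

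A *reformulation* is a system of linear equations and inequalities in $(w,y,z)$ and any additional variables, such that every schedule extends to a solution. Its *size* is the number of inequalities. It has *strength* $\varepsilon$ if all its solutions satisfy $L\ge\varepsilon$ for every junction inequality. Thus strength 1 means that it implies (VI).

We use the factorization principle of Yannakakis (1991), in the form for relaxations given by Braun, Fiorini, Pokutta and Steurer (2015).

**Lemma 1.** *Suppose a reformulation of size $m$ implies $L\ge\varepsilon$ for every $L$ in a finite class. Then there are nonnegative numbers $a_\rho(L)$ and $b_\rho(S)$, with $R=m+1$, such that for all $L$ in the class and all schedules $S$,*

$$L(S)-\varepsilon=\sum_{\rho=1}^R a_\rho(L)\,b_\rho(S).\tag{3}$$

*Conversely, any such identity gives a reformulation of size $R$ that implies these inequalities.*

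**Proof.** By Farkas' lemma, on the solution set $L-\varepsilon$ is a nonnegative combination of the $m$ slacks and the constant 1. Evaluate the slacks at a fixed extension of each schedule. For the converse, take variables $v_\rho\ge0$ and the equations $L(w,y,z)-\varepsilon=\sum_\rho a_\rho(L)v_\rho$. ∎

## 2. Reformulations from the validity argument

The induction that proves (VI) may visit all $p$ products. We shorten it by starting from the best of a random sample, as Aldous (1983) does for local search.

An *atom* is one of the variables $w_{ri},y_{ri},z_{ri}$, or the indicator that the $q$th unit of product $r$ is made by period $i$. There are at most $4T^2$ atoms. On schedules each $L_r$ is a sum of atoms, because its first two terms together count the units $q\ge q_r$ made by period $t_{r,q_r-1}$.

The *record* of a unit in a schedule is the pair $(j,i)$, where the unit is made in period $i$ and the uninterrupted run of setups for its product containing $i$ starts in period $j$. Given a junction inequality, the record of product $r$ means that of its unit $q_r$. Product $r$ is *seated* if $r\ge2$ and $j\le i_r<i$. Otherwise it is *displaced*. A seated product is set up in both periods of its junction, and product 1 is always displaced.

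**Lemma 2.** *The record of a displaced product $r$ identifies either an atom of $L_r$ that equals 1, or a displaced product $r'>r$.*

**Proof.** Let the record be $(j,i)$. By (1), $i\le t_{r,q_r}$. If $i\in J_{r'}$ for some $r'>r$, then $r'$ is not set up in period $i$, so it is displaced. If $i\le t_{r,q_r-1}$, or $i\in W_r\cup Y_r$, the corresponding atom equals 1.

In the remaining case $i\in Z_r$. Let $i'$ be the first period of the run of consecutive periods of $Z_r$ that contains $i$. If $j\ge i'$, then $z_{rj}=1$ is an atom of $L_r$. If $j<i'$, then $y_{r,i'-1}=1$. Since $r$ is not seated, $i'-1$ is not the first period of its junction. Hence $i'-1\in Y_r$ by (ii). ∎

Applying Lemma 2 repeatedly from product 1 shows that (VI) is valid.

**Theorem 1.** *For every instance and every $0<\varepsilon<1$, there is a reformulation of strength $\varepsilon$ and size $T^{O(\sqrt{P/(1-\varepsilon)})}$.*

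**Proof.** Let $\eta=1-\varepsilon$ and $\kappa=\lceil\sqrt{P/\eta}\,\rceil$. Consider the indicators that at most $2\kappa+2$ specified units have specified records, each multiplied by an atom or by 1. There are at most $(T^3+1)^{2\kappa+2}(4T^2+1)$ such functions of the schedule. Let $\mathcal C$ be the cone they generate. By Lemma 1 it suffices to show that $L-\varepsilon\in\mathcal C$ for each junction inequality.

Draw $r_1,\dots,r_\kappa$ independently and uniformly from $\{1,\dots,p\}$. Let $r^*$ be the largest displaced product among $1,r_1,\dots,r_\kappa$. Starting from $r^*$, apply Lemma 2 up to $\kappa$ times. The search *succeeds* if it finds an atom. Otherwise it *fails*, having found $\kappa$ distinct displaced products larger than $r^*$. Let $\varphi$ be the probability of failure, a function of the schedule. Then

$$L-\varepsilon=(1-\varphi)(L-1)+\varphi L+(\eta-\varphi).\tag{4}$$

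Expand the first two terms over the draws and the records read. A successful outcome identifies an atom equal to 1, so on that outcome $L-1$ is the sum of the other atoms. Thus both terms belong to $\mathcal C$.

For the third term, make one more independent draw $r_0$ and define three events.

- $U$: product $r_0$ is displaced, and is larger than every displaced product among the other $\kappa$ draws.
- $U^*$: one of the $\kappa+1$ draws has this property.
- $V$: the search fails, and $r_0$ is one of the $\kappa$ products it found.

We have $V\subseteq U$ and $\Pr(V)=\kappa\varphi/p$. By symmetry, $\Pr(U^*)=(\kappa+1)\Pr(U)$. Therefore

$$1-\frac{\kappa(\kappa+1)}{p}\,\varphi=\Pr(\text{not }U^*)+(\kappa+1)\Pr(U\setminus V).$$

For fixed draws, both events on the right are decided by reading at most $2\kappa+2$ records. So the right side belongs to $\mathcal C$. Since $p/(\kappa(\kappa+1))\le\eta$, we obtain $\eta-\varphi\in\mathcal C$. ∎

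## 3. A family of inequalities and schedules

From now on $T=3P$, and each product has a single demand, in period $T$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for this instance and every $0<\varepsilon\le1$. Any reformulation that implies $L\ge\varepsilon$ for all simple junction inequalities has size at least*

$$\exp(c\,\varepsilon^7\sqrt P)-2 .$$

We describe the inequalities and schedules here, and give the proof in Section 4. Let

$$k=\lceil2/\varepsilon\rceil,\qquad n=\lfloor\sqrt{P/k}\rfloor-2,$$

so that $2\le k\le3/\varepsilon$. If $n<1$, then $\varepsilon^7\sqrt P<6$ and the theorem is trivial for $c\le0.1$. We therefore assume $n\ge1$, which gives $n\ge\frac14\sqrt{P/k}$.

Divide the first $2P$ periods into pairs of consecutive periods, called *slots*. Give each product its own *spare* period among the last $P$. Form disjoint *layers* $1,\dots,n+1$, each with $k(n+2)$ slots and $k(n+2)$ products. Choose one further product $r^\circ$. This uses at most $k(n+2)^2\le P$ products. Any others are always made in their spare periods and appear in none of our inequalities.

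Split layer $n+1$ into $n+2$ *spines*, each with $k$ ordered slots and $k$ ordered products. The $h$th slot of a spine is the *home* of its $h$th product. A *wiring* $(f,g)$ consists of two bijections for each $\ell=1,\dots,n$:

$$f_\ell:\ \text{slots of layer }\ell\to\text{products of layer }\ell,$$
$$g_\ell:\ \text{products of layer }\ell\to\text{slots of layer }\ell+1 .$$

Slot $\sigma$ is the home of product $f_\ell(\sigma)$.

Following $f_1,g_1,f_2,\dots,g_n$ from a slot of layer 1 gives a path, called a *tooth*, that ends in a spine. A spine together with its $k$ teeth is a *comb*. Each wiring partitions the layers into $n+2$ combs. Fix a slot $\sigma^\circ$ in layer 1. Its comb is the *main* comb, and the others are *side* combs.

Let $A$ and $B$ be sets of combs, each containing the main comb.

*The inequality $L_A\geq 1$.* Fix an order of the products once and for all: $r^\circ$ comes first, then the layers in increasing order, respecting the order within each spine. Let $L_A\ge1$ be the simple junction inequality on $r^\circ$ and the products of the combs in $A$, taken in this order, with their homes as junctions.

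*The schedule $S_B$.* A product in a comb outside $B$ is set up in both periods of its home and made in the second. Every other product is set up only in the period in which it is made, as follows.

- Product $r^\circ$ uses the first period of $\sigma^\circ$.
- In a comb of $B$, a product $r$ of layer $\ell\le n$ uses the first period of $g_\ell(r)$.
- In a comb of $B$, the $h$th product of the spine uses the second period of slot $h+1$ of the spine if $h<k$, and its spare period if $h=k$.

Changeover variables equal 1 exactly where a setup starts. No period is used twice, so this is a schedule.

Two facts about these definitions will be needed. The inequality $L_A$ depends only on the products in $A$ and their homes. The schedule $S_B$ depends only on the products outside $B$, their homes, and the values of $g$ on the products in $B$.

**Lemma 3.** $L_A(S_B)=|A\cap B|$.

**Proof.** A product in a comb of $A\setminus B$ is turned on in the first period of its junction and made in the second, so it contributes 0. Product $r^\circ$ is made in a period it skips, and contributes 0. The same holds for each product in a comb of $A\cap B$, except the last product of the spine. That product is made in its spare period and contributes 1. ∎

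## 4. The lower bound

Take a reformulation of size $m$ that implies $L_A\ge\varepsilon$ for all wirings and all $A$. Apply Lemma 1 and add a zero term, so that (3) holds with $R=m+2\ge2$. Put

$$\theta=\sqrt{(\ln R)/n}.$$

We show that $\theta\ge1/(1800k^3)$.

The idea is as follows. With three combs in $A\cap B$, the terms of (3) add up to $3-\varepsilon$. Removing a side comb from $B$ lowers the sum by 1. When $\theta$ is small, disjoint combs take this unit from almost disjoint sets of terms (Lemma 5), and the terms hardly change when one layer is rewired (Lemma 6). We can then compare $3k-1$ combs from different wirings, of which each term can serve at most $k$. This requires a total of about $3-1/k$, which exceeds $3-\varepsilon$.

Choose a wiring uniformly at random, and then two side combs uniformly at random. These two and the main comb form the *block*. Colour each of the other $n-1$ combs red or blue by independent fair coins. The *frame* consists of the set of slots and products in the block, the wiring outside the block, and the colours.

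From now on $f$ and $g$ denote the wiring inside the block, which has $3k$ slots and $3k$ products per layer. Every choice of these bijections is consistent with the frame. So, given the frame, all the $f_\ell$ and $g_\ell$ are independent and uniform.

Let $A_0$ and $B_0$ be independent uniform subsets of the red and the blue combs, respectively. Averaging over these subsets only, define

$$\alpha_\rho=\mathbb E\,a_\rho(L_{A_0\cup\text{block}}),\qquad\beta_\rho=\mathbb E\,b_\rho(S_{B_0\cup\text{block}}).$$

Given the frame, **$\alpha_\rho$ depends only on $f$, and $\beta_\rho$ depends only on $g$.** For a side comb $F$ of the block, define $\alpha^F_\rho$ and $\beta^F_\rho$ in the same way, leaving $F$ out of the two sets of combs. We usually drop the index $\rho$.

Let $F$ and $G$ be the two side combs of the block. Since $A_0$ and $B_0$ are independent and disjoint, (3) and Lemma 3 give

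$$\sum_\rho\alpha\beta=3-\varepsilon,\qquad\sum_\rho\alpha\beta^F=2-\varepsilon,\qquad\sum_\rho\alpha^F\beta^G=1-\varepsilon.\tag{5}$$

We write $\langle X\rangle=\mathbb E\sum_\rho X_\rho$, with the expectation over all random choices. Let

$$e^F=|\alpha-\alpha^F|\,\beta^F+\alpha^F|\beta-\beta^F|.$$

The next lemma is the standard information argument for set disjointness (Bar-Yossef, Jayram, Kumar and Sivakumar (2004)). Braverman and Moitra (2013) and Braun and Pokutta (2016) developed such arguments for factorizations.

**Lemma 4.** $\langle e^F+e^G\rangle\le23\theta$.

**Proof.** Name the two combs $F$ and $G$ in random order. We may first choose the wiring, then $G$, then colours for all $n$ other side combs, and finally $F$ uniformly among these $n$. Fix all choices but the last.

Let $\Omega$ be a uniform subset of the $n$ combs. Let $A$ consist of the main comb, $G$ and the red members of $\Omega$. Define $B$ likewise with the blue members. Then $|A\cap B|=2$, so we can draw an index $\rho$ with probability $a_\rho(L_A)b_\rho(S_B)/(2-\varepsilon)$.

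Given $F\notin\Omega$, the index has distribution $\alpha^F\beta^F/(2-\varepsilon)$. Given $F\in\Omega$, it has distribution $\alpha\beta^F/(2-\varepsilon)$ if $F$ is red, and $\alpha^F\beta/(2-\varepsilon)$ if $F$ is blue. Let $\Delta_F$ be the $\ell_1$ distance between the two conditional distributions.

By Pinsker's inequality, the mutual information between $\rho$ and the indicator of $F\in\Omega$ is at least $\Delta_F^2/8$. The $n$ indicators are independent, so these informations add up to at most the entropy of $\rho$, which is at most $\ln R$. The average of $\Delta_F$ is therefore at most $\sqrt8\,\theta$.

The colour of $F$ is a fair coin on which $e^F$ does not depend. Hence

$$\langle e^F\rangle=2(2-\varepsilon)\,\mathbb E\Delta_F\le4\sqrt8\,\theta.$$

The same holds for $G$, and $8\sqrt8<23$. ∎

Write $x^+=\max(x,0)$. Let $u^F=(\beta-\beta^F)^+$, so that $0\le u^F\le\beta$.

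**Lemma 5.** *For every frame and wiring, $\sum_\rho\alpha u^F\ge1$. Moreover,*

$$\langle\alpha\min(u^F,u^G)\rangle\le46\theta.$$

**Proof.** The first claim follows from (5). For the second, note that

$$\min(u^F,u^G)=\beta-\beta^F-\beta^G+\min(\beta^F,\beta^G)+\big(\max(\beta^F,\beta^G)-\beta\big)^+ .$$

Since $\alpha\le\alpha^F+|\alpha-\alpha^F|$, we have

$$\alpha\min(\beta^F,\beta^G)\le\alpha^F\beta^G+e^F,\qquad\alpha(\beta^F-\beta)^+\le e^F.$$

Similarly, $\alpha(\beta^G-\beta)^+\le e^G$. Multiply the identity by $\alpha$ and sum over $\rho$. By (5), the main terms give

$$(3-\varepsilon)-2(2-\varepsilon)+(1-\varepsilon)=0.$$

The remainder is at most $2\sum_\rho(e^F+e^G)$. Now apply Lemma 4. ∎

**Lemma 6.** *Choose $\ell$ uniformly from $\{1,\dots,n\}$. Obtain $\tilde f$ from $f$ by replacing $f_\ell$ with an independent uniform bijection. Then*

$$\langle|\alpha(f)-\alpha(\tilde f)|\,\beta\rangle\le576k\theta .$$

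**Proof.** For a transposition $\tau$ of two slots in layer $\ell$ of the block, obtain $f\tau$ by replacing $f_\ell$ with $f_\ell\circ\tau$. Let

$$D(\ell,\tau)=(\alpha(f)-\alpha(f\tau))^+ .$$

This lies between 0 and $\alpha$, and does not depend on $g$. Let $\bar D$ be its average over all $\ell$ and $\tau$. For a comb $H$ of the block, let $D_H$ be its average over all $\ell$ and those $\tau$ whose two slots lie in $H$.

*Transpositions within a side comb.* Suppose both slots of $\tau$ lie in $F$. Use primes for quantities at the wiring $(f\tau,g)$. Comb $F$ keeps the same slots and products, and the other combs are unchanged. Thus $\alpha'^F=\alpha^F$ and $\beta'=\beta$. We have

$$\beta=u^F+\min(\beta,\beta^F),\qquad D\le|\alpha-\alpha^F|+(\alpha^F-\alpha')^+,$$

$$(\alpha^F-\alpha')^+\beta\le|\alpha^F-\alpha'|\,\beta'^F+\alpha^F|\beta-\beta'^F|=e'^F .$$

Together with $D\le\alpha$, these give

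$$D(\ell,\tau)\,\beta\le\alpha u^F+e^F+e'^F.\tag{6}$$

Fix $g$, $\ell$ and a spine. Consider the pairs $(f,\tau)$ for which the comb of this spine is a side comb containing both slots of $\tau$. The map $(f,\tau)\mapsto(f\tau,\tau)$ permutes these pairs, and each $f$ that occurs does so in $\binom k2$ of them. So the primed error terms have the same average as the unprimed ones.

Average (6) over $\ell$ and $\tau$, do the same for $G$, and take the smaller bound for each $\rho$. Lemmas 4 and 5 give

$$\langle\min(D_F,D_G)\,\beta\rangle\le46\theta+23\theta+23\theta=92\theta.\tag{7}$$

*All transpositions.* Fix the frame and $f$, and let $g$ vary. Let $H$ be the comb of a given spine. Its slots in layer $\ell$ are obtained from its slots in layer $\ell+1$ by applying $f_\ell^{-1}g_\ell^{-1}$. Hence its sets of slots in layers $1,\dots,n$ are independent uniform $k$-subsets.

For each $\rho$ with $\alpha_\rho>0$, it follows that $X=(\bar D-D_H)/\alpha$ is an average of $n$ independent variables of mean zero, each confined to an interval of length 1. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(8n)}$.

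Let $X^*$ be the largest of 0 and these variables, over all $\rho$ and all three spines. By Jensen's inequality,

$$\mathbb EX^*\le\min_{\lambda>0}\left(\frac{\ln(3R+1)}\lambda+\frac\lambda{8n}\right)=\sqrt{\frac{\ln(3R+1)}{2n}}\le\frac43\,\theta,$$

where we used $3R+1\le R^3$. For every $\rho$ we have $\bar D\le\min(D_F,D_G)+\alpha X^*$. So (5) and (7) give $\langle\bar D\beta\rangle\le96\theta$. For uniform $\ell$ and $\tau$, the symmetry between $f$ and $f\tau$ now yields

$$\langle|\alpha(f)-\alpha(f\tau)|\,\beta\rangle\le192\theta.\tag{8}$$

*All permutations.* We can take $\tilde f_\ell=f_\ell\circ\pi$ with $\pi$ uniform and independent. Write $\pi$ as a product of fewer than $3k$ transpositions, and conjugate them all by one independent uniform permutation. The product is still uniform. Given the number of factors, each factor is now a uniform transposition.

Apply the factors one at a time. Since $f$ is uniform, the wiring before each step is uniform and independent of the next factor. Thus (8) bounds each step, and the triangle inequality completes the proof. ∎

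We also need the circle lemma of Katona (1972): on a cycle with at least $2k$ points, a family of pairwise intersecting arcs of $k$ consecutive points has at most $k$ members.

**Proof of Theorem 2.** Choose $\ell$ uniformly from $\{1,\dots,n\}$. One slot in layer $\ell$ of the block lies on the tooth from $\sigma^\circ$. Make the following choices independently and uniformly.

- Number the other slots of this layer $0,\dots,3k-2$.
- Number the three spines $0,1,2$.
- For each spine, number from 1 to $k$ the products of layer $\ell$ whose teeth lead to it.

None of these definitions involves $f_\ell$.

For $i=0,\dots,3k-2$, let *arc* $i$ consist of slots $i,i+1,\dots,i+k-1$ modulo $3k-1$. Let $\mu_i$ be the partial bijection that makes the $h$th slot of this arc the home of the $h$th product leading to spine $\lfloor i/k\rfloor$.

If we replace $f_\ell$ by any extension of $\mu_i$, the comb of that spine becomes a side comb $F_i$. Its products and their homes do not depend on the extension. Hence neither does $u_i=(\beta-\beta^{F_i})^+$.

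Call $i$ and $j$ *adjacent* if their arcs are disjoint. Each $i$ is adjacent to exactly $k$ others. Adjacent indices have $|i-j|\ge k$, so they use different spines. For each adjacent pair, extend $\mu_i\cup\mu_j$ to a bijection by a fixed rule in terms of the numbers. Let $f^{ij}$ be $f$ with this bijection in layer $\ell$. The side combs of $(f^{ij},g)$ are $F_i$ and $F_j$.

Given the frame, $f$, $g$ and $\ell$, the new bijection is uniform. Indeed, the numbering of the spines and products sends the unnumbered slot to a uniform product, and the numbering of the slots makes the rest a uniform bijection. Thus $f^{ij}$ can serve as $\tilde f$ in Lemma 6.

Apply Lemma 5 to $(f^{ij},g)$. Then replace $\alpha(f^{ij})$ by $\alpha=\alpha(f)$, using Lemma 6 and $0\le u_i\le\beta$. Since $576k+46\le600k$, we obtain, for all $i$ and all $j$ adjacent to $i$,

$$\langle\alpha u_i\rangle\ge1-600k\theta,\qquad\langle\alpha\min(u_i,u_j)\rangle\le600k\theta.\tag{9}$$

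Any set of indices has size at most $k$ plus the number of adjacent pairs it contains. To see this, delete one member of each such pair and apply the circle lemma. Apply this bound to the set $\{i:u_i>x\}$ and integrate over $0\le x\le\beta$. We get

$$\sum_iu_i\le k\beta+\sum_{\{i,j\}\text{ adjacent}}\min(u_i,u_j).$$

Multiply by $\alpha$, sum over $\rho$ and take expectations. By (5) and (9),

$$(3k-1)(1-600k\theta)\le k(3-\varepsilon)+\frac{k(3k-1)}2\cdot600k\theta .$$

Therefore

$$1\le k\varepsilon-1\le(3k-1)(1+k/2)\,600k\theta\le1800k^3\theta .$$

It follows that $\ln(m+2)\ge n/(1800k^3)^2$. Since $n\ge\frac14\sqrt{P/k}$ and $k\le3/\varepsilon$, the right side is at least $c\,\varepsilon^7\sqrt P$ for an absolute constant $c>0$. ∎

**Remark.** The proof uses only the inequalities $L_A\geq 1$. Each is tight at the schedule in which $B$ contains only the main comb. Taking $L_A$ as the objective, we see that any reformulation below the size in Theorem 2 has a bound below $\varepsilon$ for some problem with optimal value 1. The costs in this problem are 0 or 1, and vary with the product and the period.

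## 5. Separation Problem

The inequalities responsible for the lower bound are easy to derive one at a time. Let $Q$ be the polytope of nonnegative solutions of (1) and (2).

**Proposition 1.** *Every simple junction inequality follows from $Q$ by one Chvátal–Gomory rounding step.*

**Proof.** Since $L$ has nonnegative integer coefficients, it suffices to show that no point of $Q$ has $L=0$. At such a point, the first demand for product $p$ forces $w_{p,i_p+1}=1$. Since $z_{p,i_p+1}=0$, product $p$ fills both periods of $J_p$. The same argument now applies in turn to products $p-1,\dots,2$. Product 1 then has no period in which to meet its first demand. ∎

Nevertheless, no small shortest path model finds them all. A *separation network* for an instance is an acyclic network with a source and a sink, whose arc lengths are affine functions of $(w,y,z)$, with two properties.

(i) At every schedule, all source–sink paths have nonnegative length.

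(ii) At every point of $Q$ that violates a junction inequality, some source–sink path has negative length.

The paths may represent any valid inequalities, including ones stronger than (VI). The passage from such a network to a reformulation is an instance of the method of Martin (1991).

**Proposition 2.** *For the instance of Section 3, every separation network has $2^{\Omega(\sqrt P)}$ arcs.*

**Proof.** Introduce a potential for each node, equal to zero at the source and nonnegative at the sink. Require the increase in potential along each arc to be at most its length. Such potentials exist exactly when no source–sink path is negative. Together with the $O(P^2)$ constraints of $Q$, this is a reformulation of strength 1. Apply Theorem 2. ∎

**Remark.** Theorem 2 and Proposition 2 apply to every class of valid inequalities that contains the simple junction inequalities. Enlarging the class with longer junctions, or with several junctions per product, cannot make it compact.

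## 6. Future Directions

For fixed $0<\varepsilon<1$, a factor $\log P$ remains between the exponents in Theorems 1 and 2. For $\varepsilon=1$ we do not know whether size $T^{O(\sqrt P)}$ is attainable. Our lower bound concerns linear reformulations, and leaves open whether a small semidefinite program can imply (VI).

The proof also uses inequalities with many products. If the number of products in an inequality is at most $p$, following Lemma 2 to the end gives a reformulation of size $T^{O(p)}$ that implies these inequalities exactly. It would be useful to know how large $p$ must be to obtain good bounds on practical problems.
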